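# Tight worst-case ratios for four classical families of dual feasible functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rietz, Alves and Valério de Carvalho showed that two of four classical families of maximal dual feasible functions can be discarded when bounding cutting stock instances with integer data. They recommended using the other two, due to Burdett and Johnson and to Carlier, Clautiaux and Moukrim, side by side. We determine exactly how far this leads. With the best parameters, the two families together always reach $4/5$ of the value of the continuous relaxation, while separately they guarantee $2/3$ and $3/4$. If no item is longer than $1/t$ of the stock length, for a positive integer $t$, then the Burdett and Johnson family alone reaches $2t/(2t+1)$. Instances with two item lengths show that these constants cannot be improved. More generally, we obtain the exact worst-case ratio of every nonempty selection of the four families for every $t$.

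**Key-Words:** Dual feasible functions; Dominance; Worst-case ratio; Cutting stock; Mixed-integer rounding; Lower bounds.

## 1 Introduction

Dual feasible functions go back to the work of Johnson on bin packing [10]. They provide bounds for cutting and packing problems without solving a linear program. Their theory and applications are collected in [1, 5], and their relation to cut-generating functions is studied in [12].

A *dual feasible function (DFF)* is a map $f:[0,1]\to[0,1]$ such that
$$\sum_j y_j\le 1\ \Rightarrow\ \sum_j f(y_j)\le 1$$
for every finite family of nonnegative numbers $y_j$. It is *maximal (MDFF)* if no other DFF is pointwise at least as large. Every MDFF is nondecreasing and satisfies $f(0)=0$ and the symmetry condition $f(x)+f(1-x)=1$ [1].

An instance $E=(m;L;\mathfrak l;\mathfrak b)$ of the one-dimensional cutting stock problem consists of a stock length $L$, item lengths $l_i\le L$ and demands $b_i$ for $i=1,\dots,m$. All data are positive integers throughout. We call $x_i:=l_i/L$ the *size* of item $i$. For a positive integer $t$, the instance is *$t$-bounded* if all sizes are at most $1/t$. Thus $t=1$ is no restriction.

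A *pattern* is a vector $a$ of $m$ nonnegative integers with $\sum_i a_ix_i\le1$. The continuous relaxation has the value
$$z_C:=\min\Big\{\sum_a\lambda_a:\ \sum_a\lambda_a a\ge\mathfrak b,\ \lambda\ge0\Big\}=\max\{\mathfrak b^Tu:\ u\ge0,\ a^Tu\le1\text{ for all patterns }a\}.$$
Every DFF $f$ gives a bound $z[f]:=\sum_i b_if(x_i)\le z_C$. The identity function gives the material bound $z_M$.

We consider the following four families of MDFFs, where $\operatorname{frac}(x):=x-\lfloor x\rfloor$.

- The family FS of Fekete and Schepers [8], with an integer $k\ge1$:
$$f_{FS,1}(x;k)=\begin{cases}x,&\text{if }(k+1)x\text{ is an integer},\\ \lfloor(k+1)x\rfloor/k,&\text{otherwise.}\end{cases}$$

- The family VB, the maximal version [5] of a function of Vanderbeck [16], with an integer $k\ge2$:
$$f_{VB,2}(x;k)=\frac{\max\{0,\lceil kx\rceil-1\}}{k-1}\quad\text{for }x<\tfrac12 .$$

- The family CCM of Carlier, Clautiaux and Moukrim [4], with a real $C\ge1$:
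$$f_{CCM,1}(x;C)=\lfloor Cx\rfloor/\lfloor C\rfloor\quad\text{for }x<\tfrac12 .$$

- The family BJ of Burdett and Johnson [3], with a real $C\ge1$:
$$f_{BJ,1}(x;C)=\frac1{\lfloor C\rfloor}\left(\lfloor Cx\rfloor+\max\left\{0,\frac{\operatorname{frac}(Cx)-\operatorname{frac}(C)}{1-\operatorname{frac}(C)}\right\}\right).$$

The values of $f_{VB,2}$ and $f_{CCM,1}$ on $[\frac12,1]$ follow from the symmetry condition. We write $z_{FS}$, $z_{VB}$, $z_{CCM}$ and $z_{BJ}$ for the supremum of $z[f]$ over the respective family.

Rietz, Alves and Valério de Carvalho [14, Propositions 1 and 2] proved that, at all multiples of $1/L$,
$$f_{FS,1}(\cdot;k)=f_{BJ,1}\Big(\cdot;\frac{k(k+1)L}{kL+1}\Big),\qquad f_{VB,2}(\cdot;k)=f_{CCM,1}\Big(\cdot;k-\frac1L\Big),\tag{1}$$
and that $f_{VB,2}(\cdot;L+1)$ is the identity there. So is $f_{FS,1}(\cdot;2L-1)$. Hence $z_M\le z_{FS}\le z_{BJ}$ and $z_M\le z_{VB}\le z_{CCM}$. They found no dominance between BJ and CCM, and advised using both.

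This raises two questions: how much is gained by the replacements (1), and how much is still lost when both remaining families are used? For a nonempty set $\mathcal F\subseteq\{FS,VB,CCM,BJ\}$, let
$$R_t(\mathcal F):=\inf\Big\{\max_{\Phi\in\mathcal F}z_\Phi/z_C:\ E\text{ is }t\text{-bounded}\Big\}.$$
We determine all these ratios. They are shown in Table 1.

| $\mathcal F$ contains | $t=1$ | $t\ge2$ |
|---|---|---|
| neither BJ nor CCM | $2/3$ | $(t+1)/(t+2)$ |
| CCM, but not BJ | $3/4$ | $(t+1)/(t+2)$ |
| BJ, but not CCM | $2/3$ | $2t/(2t+1)$ |
| both BJ and CCM | $4/5$ | $2t/(2t+1)$ |

Table 1: The worst-case ratios $R_t(\mathcal F)$

The constants $2/3$ and $3/4$ are familiar. They are the asymptotic worst-case ratios of the bound $L_2$ of Martello and Toth [13] and of the bound of Fekete and Schepers [8], respectively. Further fast bounds were analyzed by Crainic, Perboli, Pezzuto and Tadei [6, 7].

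The closest earlier work is [15], which treats worst-case examples for individual MDFFs and the parameter choice for $f_{BJ,1}$. Its full text was not available to us, and we claim no priority for the ratios of single families at $t=1$. Our main results are the guarantee $2t/(2t+1)$ for BJ, the guarantee $4/5$ for the pair BJ and CCM, and the examples that hold against several families at once. They concern these closed-form families only; approximation schemes [9, 11] give asymptotic ratios arbitrarily close to 1.

Section 2 proves the guarantees for FS, VB and BJ. Section 3 treats CCM, alone and together with BJ. The matching examples follow in Section 4. Section 5 shows that the guarantees can be reached with little computation, and Section 6 concludes.

## 2 Guarantees for single families

Our method is to dominate an optimal dual solution by a nonnegative combination of functions from the families. If the coefficients add up to $\rho$, then one of these functions yields at least $z_C/\rho$.

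### 2.1 Two reductions

Both lemmas of this subsection are standard. The second is a fractional form of the usual treatment of small items [9], which was applied to lower bounds in [6, 8].

**Lemma 1.** *For every instance there is a nondecreasing DFF $f$ with $z[f]=z_C$ that vanishes below the smallest size.*

**Proof.** Take an optimal dual solution $u$ and set $f(x):=\max(\{0\}\cup\{u_i:x_i\le x\})$. Given numbers $y_j$ with sum at most 1, replace each $y_j$ with $f(y_j)>0$ by a size $x_i\le y_j$ with $u_i=f(y_j)$. These sizes form a pattern, so $\sum_jf(y_j)\le1$. Finally, $f(x_i)\ge u_i$ gives $z[f]\ge z_C$. ■

**Lemma 2.** *Let $0<\delta<1$, and let $E'$ arise from $E$ by deleting all items of size at most $\delta$. Then*
$$z_C(E)\le\max\{z_C(E'),\ z_M(E)/(1-\delta)\}.$$

**Proof.** Call the right-hand side $Z$, and let $V:=z_M(E)-z_M(E')$. We may assume $V>0$. Take an optimal solution $\lambda$ for $E'$ that meets the demands exactly; this is possible because pieces may be removed from patterns. Add the empty pattern with a suitable weight, so that $\sum_a\lambda_a=Z$. If $r_a:=1-\sum_i a_ix_i$ is the unused part of pattern $a$, then
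$$\sum_a\lambda_a(r_a-\delta)=(1-\delta)Z-z_M(E')\ge V.$$
For each deleted item $i$, take the share $b_ix_i/V$ of every weight $\lambda_a$ and add $\lfloor r_a/x_i\rfloor\ge(r_a-\delta)/x_i$ pieces of item $i$ to the pattern. The shares add up to 1, and at least $b_i$ pieces of item $i$ are produced. ■

Each family yields at least $z_M$, and deleting items does not increase any $z[f]$. Therefore an inequality $z_C\le\rho\max_{\Phi\in\mathcal F}z_\Phi$ with $\rho>1$ has to be proved only for instances whose sizes all exceed $1-1/\rho$.

### 2.2 $f_{FS,1}$ and $f_{VB,2}$

**Proposition 1.** *Every $t$-bounded instance satisfies $\min\{z_{FS},z_{VB}\}\ge\frac{t+1}{t+2}\,z_C$.*

**Proof.** By Lemma 2, we may assume that all sizes exceed $\frac1{t+2}$. Let $g_k$ denote either $f_{FS,1}(\cdot;k)$ for all $k$, or $f_{VB,2}(\cdot;k+1)$ for all $k$. In both cases $g_k(x)\ge\frac1k$ for $x>\frac1{k+1}$.

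Any DFF $f$ satisfies $f(x)\le\frac1{t+1}$ for $x\le\frac1{t+1}$, and $f(x)\le\frac1t$ for $x\le\frac1t$. Hence $f\le g_{t+1}+\frac1{t+1}g_t$ at all sizes. Lemma 1 completes the proof. ■

### 2.3 $f_{BJ,1}$ and the identity function

We use the first parameter in (1), with $L$ replaced by a real number $s\ge1$. For an integer $k\ge1$, let $C:=\frac{k(k+1)s}{ks+1}\in[k,k+1)$ and
$$\psi(x;k,s):=\max\Big\{0,\ \min\Big\{\frac1k,\ \frac1{k+1}+s\Big(x-\frac1{k+1}\Big)\Big\}\Big\}.$$
Substitution shows that $f_{BJ,1}(\cdot;C)=\psi(\cdot;k,s)$ on $[0,1/C]$, where both functions rise to the value $1/k$. By monotonicity,
$$f_{BJ,1}(x;C)\ge\psi(x;k,s)\quad\text{for all }x\in[0,1].\tag{2}$$
For $k=2$, equality holds on $[0,\frac12]$, since $f_{BJ,1}(\frac12;C)=\frac12$.

The family FS corresponds to the slope $s=L$. The next theorem shows that a free choice of the slope reduces the factor $1+\frac1{t+1}$ of Proposition 1 to $1+\frac1{2t}$.

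**Theorem 1.** *Let $t$ be a positive integer and $\rho:=1+\frac1{2t}$. For every DFF $f$ and every finite set $X\subset(0,\frac1t]$, there are $w\in[0,\frac12]$ and $C\in[t,2t)$ with*
$$f(x)\le(\rho-w)\,x+w\,f_{BJ,1}(x;C)\quad\text{for all }x\in X.$$
*Consequently, every $t$-bounded instance satisfies $z_{BJ}\ge\frac{2t}{2t+1}\,z_C$.*

**Proof.** The second assertion follows from the first by Lemma 1. If $f(x)\le\rho x$ on $X$, take $w:=0$. Otherwise choose $x_0\in X$ with $f(x_0)>\rho x_0$, and let $k:=\lfloor1/x_0\rfloor\ge t$. From $\frac{\rho}{k+1}<\rho x_0<f(x_0)\le\frac1k$ we obtain $k<2t$. Put
$$h:=\frac{k+1}k,\qquad\kappa:=\frac{k+1}{2t}=(k+1)(\rho-1),\qquad\text{so that}\quad\frac\rho2\le\kappa\le1 .$$

We rescale both axes by $k+1$. Let $Y:=(k+1)X$ and $F(y):=(k+1)f\big(\frac y{k+1}\big)$. Say that a family of numbers *fits* if its sum is at most $k+1$. In that case the sum of its $F$-values is also at most $k+1$. In particular, $F(y)\le h$ for $y\le h$, and $F(y)\le\frac{k+1}t=2\kappa$ for $y\in Y$.

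*Choice of the parameters.* The set
$$Y_+:=\{y\in Y\cap(1,h]:\ F(y)>\rho y\}$$
contains $(k+1)x_0$, and all its elements are smaller than $h$. Define
$$w:=\max_{y\in Y_+}\frac{F(y)-\rho y}{h-y},\qquad s:=1+\max_{y\in Y_+}\frac{F(y)-\rho y}{w(y-1)},$$
and let these maxima be attained at $p$ and $q$, respectively. Then $s>1$ and
$$0<w\le1-\frac{(\rho-1)p}{h-p}<1-\frac k{2t}\le\frac12 .$$
With $\mu:=\rho-w>0$, consider the affine functions
$$\ell_1(y):=\rho y+w(h-y)=\mu y+wh,$$
$$\ell_2(y):=\rho y+w(s-1)(y-1)=\mu y+w\big(1+s(y-1)\big).$$
By construction, $\ell_1(p)=F(p)$, $\ell_2(q)=F(q)$ and $\ell_2(1)=\rho$. In view of (2), it suffices to prove $F\le H$ on $Y$, where
$$H(y):=\mu y+w(k+1)\,\psi\Big(\frac y{k+1};k,s\Big)=\max\big\{\mu y,\ \min\{\ell_1(y),\ell_2(y)\}\big\}.$$
This holds on $Y_+$ by the choice of $w$ and $s$. It holds on the rest of $Y\cap(1,h]$ because $\ell_1(y),\ell_2(y)\ge\rho y$ there. For the remaining points, note that $H(y)\ge\ell_2(y)$ if $y\le1$, and $H(y)=\ell_1(y)$ if $y\ge h$.

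*The space left by $k$ equal pieces.* For $y\in\{p,q\}$, let
$$g_y:=k+1-ky\in(0,1),\qquad G_y:=k+1-kF(y)\ge0 .$$
The equation $F(p)=\mu p+wh$ gives $G_p=\mu g_p-\kappa$. Since $\mu g_p<\rho\le2\kappa$, we get
$$\kappa\le\mu g_p\qquad\text{and}\qquad2G_p\le\mu g_p.\tag{3}$$
Moreover, $F(q)>\rho q$ gives
$$G_q<\rho g_q-\kappa<\kappa.\tag{4}$$

Every $y\in Y\setminus(1,h]$ falls under at least one of the following five cases.

1. $y\le g_p$. Let $j:=\lfloor g_p/y\rfloor\ge g_p/(2y)$. Since $k$ copies of $p$ and $j$ copies of $y$ fit, (3) yields $F(y)\le G_p/j\le\mu y\le H(y)$.

2. $g_p<y\le g_q$. Here $y$ fits together with $k$ copies of $q$. By (3) and (4), $F(y)\le G_q<\kappa\le\mu y\le H(y)$.

3. $g_q<y\le1$. Let $r:=(k+1)(q-1)/(q-y)$. Since $q-g_q=(k+1)(q-1)$, we have $1<r\le k+1$. Thus $j:=\lceil r\rceil\le\min\{2r,k+1\}$. A family of $j$ copies of $y$ and $k+1-j$ copies of $q$ fits, because $j(q-y)\ge(k+1)(q-1)$. Therefore
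$$F(y)\le F(q)-\frac{(k+1)(F(q)-1)}j\le F(q)-\frac{F(q)-1}2\cdot\frac{q-y}{q-1}.$$
As $F(q)\le h\le1+\frac1t=2\rho-1$, we have $\frac12(F(q)-1)\ge F(q)-\rho$. Hence
$$F(y)\le F(q)-(F(q)-\rho)\frac{q-y}{q-1}=\ell_2(y)\le H(y).$$

4. $h<y\le p+g_p$. Let $d:=y-p$ and $j:=\lfloor g_p/d\rfloor\ge g_p/(2d)$. From $d>h-p=g_p/k$ we get $j<k$. Since $j$ copies of $y$ and $k-j$ copies of $p$ fit, (3) yields
$$F(y)\le F(p)+G_p/j\le F(p)+\mu d=\ell_1(y)=H(y).$$

5. $y>\max\{h,p+g_p\}$. Then $H(y)=\ell_1(y)\ge F(p)+\mu g_p>1+\kappa\ge2\kappa\ge F(y)$. ■

Theorem 1 has a polyhedral reading. The inequalities $\sum_if_{BJ,1}(x_i;C)\,a_i\le1$ are the mixed-integer rounding inequalities of the multiples of the knapsack constraint $\sum_ix_ia_i\le1$. The construction in Lemma 1 applies to every feasible dual vector $u$. Hence, for a $t$-bounded instance, every real vector $a\ge0$ satisfying these inequalities lies in $1+\frac1{2t}$ times the convex hull of the patterns. For $t=1$ the factor is $\frac32$, compared with the classical factor 2 for the knapsack constraint alone (see, e.g., [2]).

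## 3 Combining $f_{CCM,1}$ and $f_{BJ,1}$

In this section the sizes are unrestricted. Items larger than $\frac12$ are handled through the symmetry condition, which requires a two-sided approximation on $[0,\frac12)$.

### 3.1 Combinations on the lower half interval

Multiplying all lengths by 8 if necessary, we assume that 8 divides $L$. Let $\Gamma$ be the set of multiples of $1/L$ in $[0,\frac12)$. A *combination of weight at most $W$* is a function on $\Gamma$ of the form $\sum_j\lambda_jg_j$, where $\lambda_j\ge0$, $\sum_j\lambda_j\le W$, and the finitely many $g_j$ belong to BJ or CCM.

**Lemma 3.** *(a) Let $f$ be a DFF and $\rho\ge1$. If a combination $H$ of weight at most $\rho$ satisfies $f\le H\le f+\rho-1$ on $\Gamma$, then $z[f]\le\rho\max\{z_{BJ},z_{CCM}\}$. If $H$ uses only CCM, then $z[f]\le\rho\,z_{CCM}$.*

*(b) Let $r$ be nondecreasing on $[0,\frac12)$, zero on $[0,\frac14]$ and at most $M$. On $\Gamma$, it is a combination of weight at most $r(\frac13)+2M$ that uses only CCM.*

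**Proof.** (a) The function $f_{CCM,1}(\cdot;2)$ vanishes on $\Gamma$. Adding a multiple of it, we may assume $\sum_j\lambda_j=\rho$. Extend $H=\sum_j\lambda_jg_j$ to $[0,1]$. Then $H(\frac12)=\frac\rho2\ge f(\frac12)$, and for $x\in\Gamma$,
$$H(1-x)=\rho-H(x)\ge1-f(x)\ge f(1-x).$$
Thus $H\ge f$ at all sizes, and $z[f]\le\sum_j\lambda_jz[g_j]$.

(b) On $[0,\frac12)$, the unit step $\mathbf 1[x\ge\tau]$ equals $3f_{CCM,1}(x;1/\tau)$ if $\frac14<\tau\le\frac13$, and $2f_{CCM,1}(x;1/\tau)$ if $\frac13<\tau<\frac12$. Write $r$ on $\Gamma$ as the sum of its increments. Their total is at most $M$, and those at points up to $\frac13$ have a total of at most $r(\frac13)$. ■

**Proposition 2.** *Every instance satisfies $z_{CCM}\ge\frac34z_C$.*

**Proof.** By Lemma 2, we may assume that all sizes exceed $\frac14$. By Lemma 3(b), the function $f$ of Lemma 1 is then itself a combination of weight at most $\frac13+2\cdot\frac12=\frac43$. Apply Lemma 3(a) with $H=f$. ■

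### 3.2 The joint guarantee

**Theorem 2.** *Every instance satisfies $\max\{z_{BJ},z_{CCM}\}\ge\frac45z_C$.*

**Proof.** By Lemma 2, we may assume that all sizes exceed $\frac15$. Take $f$ from Lemma 1 and put $F:=12f$. Then $F$ is nondecreasing, vanishes on $[0,\frac15]$ and is at most 6 on $[0,\frac12]$. By Lemma 3(a), it suffices to find a combination $H$ of weight at most 15 with
$$F\le H\le F+3\quad\text{on }\Gamma.\tag{5}$$

Let
$$\alpha:=F(\tfrac14),\quad\beta:=F(\tfrac27),\quad\gamma:=F(\tfrac13),\quad\theta:=F(\tfrac38),\quad\eta:=F(\tfrac25).$$
Since $\frac27+\frac13+\frac38=\frac{167}{168}$ and $\frac14+\frac13+\frac25=\frac{59}{60}$, dual feasibility gives
$$\alpha\le3,\quad\gamma\le4,\quad\alpha+2\theta\le12,\quad\beta+\gamma+\theta\le12,\quad\alpha+\gamma+\eta\le12.\tag{6}$$

Define $S_k:=k\,f_{VB,2}(\cdot;k+1)$. For $x<\frac12$, the value $S_k(x)$ is the number of positive multiples of $\frac1{k+1}$ strictly below $x$. By (1), $S_k$ is a combination of weight $k$. Table 2 lists the functions that we need. Each of $T_0,\dots,T_3$ has weight 15.

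| | $(\frac15,\frac14]$ | $(\frac14,\frac27]$ | $(\frac27,\frac13]$ | $(\frac13,\frac38]$ | $(\frac38,\frac25]$ | $(\frac25,\frac37]$ | $(\frac37,\frac12)$ |
|---|---|---|---|---|---|---|---|
| $S_3$ | 0 | 1 | 1 | 1 | 1 | 1 | 1 |
| $S_4$ | 1 | 1 | 1 | 1 | 1 | 2 | 2 |
| $S_5$ | 1 | 1 | 1 | 2 | 2 | 2 | 2 |
| $S_6$ | 1 | 1 | 2 | 2 | 2 | 2 | 3 |
| $S_7$ | 1 | 2 | 2 | 2 | 3 | 3 | 3 |
| $T_0:=3S_5$ | 3 | 3 | 3 | 6 | 6 | 6 | 6 |
| $T_1:=S_3+S_5+S_7$ | 2 | 4 | 4 | 5 | 6 | 6 | 6 |
| $T_2:=2S_4+S_7$ | 3 | 4 | 4 | 4 | 5 | 7 | 7 |
| $T_3:=S_4+S_5+S_6$ | 3 | 3 | 4 | 5 | 5 | 6 | 7 |

Table 2: Staircase functions on $(\frac15,\frac12)$

The following observation will be used twice.

*Claim.* Suppose that $\gamma>3$ and $p\ge0$. Let $K$ be a combination of weight at most $15-3p$ with
$$K\le3\ \text{ on }\Gamma\cap[0,\tfrac13],\qquad F\le K+pS_3\le6\ \text{ on }\Gamma.\tag{7}$$
Then $H:=K+\min\{p,F\}\,S_3$ has weight at most 15 and satisfies (5).

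Indeed, the second summand has weight at most $3p$ by Lemma 3(b). If $x\le\frac14$ or $F(x)\ge p$, then $H(x)=K(x)+pS_3(x)\ge F(x)$. Otherwise $H(x)=K(x)+F(x)\ge F(x)$. Finally, $H\le3+F$ on $[0,\frac13]$, and $H\le6<\gamma+3\le F+3$ on $(\frac13,\frac12)$. This proves the claim.

We now distinguish three cases.

**A.** Suppose $\gamma\le3$. Let
$$r(x):=\begin{cases}0,&x\le\frac14,\\F(x)-\alpha,&\frac14<x\le\frac13,\\\max\{\gamma-\alpha,\ F(x)-2\alpha\},&\frac13<x<\frac12.\end{cases}$$
This function is nondecreasing. It is at most $6-2\alpha$, because $\alpha+\gamma\le6$. By Lemma 3(b), $H:=\alpha S_5+r$ has weight at most
$$5\alpha+(\gamma-\alpha)+2(6-2\alpha)=12+\gamma\le15 .$$
We have $F\le H\le\alpha\le3$ on $[0,\frac14]$, and $H=F$ on $(\frac14,\frac13]$. On $(\frac13,\frac12)$, the function $H=\max\{\gamma+\alpha,F\}$ lies between $F$ and $F+\alpha$. So (5) holds.

**B.** Suppose $\gamma>3$ and $\theta\le5$. Put
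$$\lambda_0:=4-\gamma,\qquad\lambda_1:=\min\{1-\lambda_0,\ 3-\alpha\},$$
and choose $\lambda_2,\lambda_3\ge0$ with
$$\lambda_2+\lambda_3=1-\lambda_0-\lambda_1,\qquad\lambda_2\le9-\gamma-\theta,\qquad\lambda_3\le\gamma-\beta .$$
This is possible because both upper bounds are nonnegative, and by (6) their sum $9-\beta-\theta$ is at least $\gamma-3=1-\lambda_0$.

The combination $T:=\sum_{j=0}^3\lambda_jT_j$ has weight 15. Its values on the first five intervals of Table 2 are
$$3-\lambda_1\ge\alpha,\quad\gamma-\lambda_3\ge\beta,\quad\gamma,\quad9-\gamma-\lambda_2\ge\theta,\quad\min\{6,12-\alpha-\gamma\}\ge\eta .$$
On the last two intervals it lies between 6 and $7-\lambda_0=\gamma+3$. Hence $T\ge F$ on $\Gamma$. Since $T$ is nondecreasing, also $T\le3$ on $[0,\frac14]$ and $T\le\gamma+3\le F+3$ on $(\frac13,\frac12)$.

If $\alpha\ge1$, then $T\le4\le F+3$ on $(\frac14,\frac13]$, and $H:=T$ satisfies (5). If $\alpha<1$, then $\lambda_2=\lambda_3=0$, and the claim applies with $p:=\lambda_1$ and $K:=3\lambda_0S_5+\lambda_1(S_5+S_7)$.

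**C.** Suppose $\gamma>3$ and $\theta>5$. Let $w:=\theta-5\in(0,1]$ and
$$\sigma:=\max\Big\{\frac{F(x)-5}{x-1/3}:\ x\in\Gamma\cap(\tfrac13,\tfrac38]\Big\}.$$
The point $\frac38\in\Gamma$ shows that $\sigma\ge24w$. Let the maximum be attained at $q=\frac13+u$. Then $F(q)=5+d$ with $d:=\sigma u\in(0,w]$.

By the equality case of (2), the function
$$A(x):=6w\,\psi\Big(x;2,\frac\sigma{6w}\Big)=\max\big\{0,\ \min\{3w,\ 2w+\sigma(x-\tfrac13)\}\big\}$$
is a combination of weight $6w$. Put
$$K:=(1-w)(S_5+S_7)+A,\qquad p:=1+2w,\qquad T:=K+pS_3 .$$
The weight of $K$ is $12-6w=15-3p$, and $K\le3(1-w)+2w\le3$ on $[0,\frac13]$.

On $(\frac38,\frac12)$ we have $A=3w$ and thus $T=6\ge F$. By monotonicity, $T\le6$ on all of $\Gamma$. On $\Gamma\cap(\frac13,\frac38]$, the choice of $\sigma$ gives
$$T(x)=\min\{\theta,\ 5+\sigma(x-\tfrac13)\}\ge F(x).$$
On $(\frac15,\frac14]$, (6) gives $T\ge2-2w=12-2\theta\ge\alpha\ge F$.

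It remains to consider $x=\frac13-v\in(\frac14,\frac13]$, where $T(x)=\max\{4-w,\ 4+w-\sigma v\}$.

1. If $v\le u$, then $T(x)\ge4+w-d\ge4\ge F(x)$.

2. If $u<v<2u$, then $2x+q\le1$. Hence $F(x)\le\frac{7-d}2\le4-d\le4+w-2d\le T(x)$.

3. If $v\ge2u$, then $x+2q\le1$. Hence $F(x)\le2-2d<4-w\le T(x)$.

So (7) holds, and the claim completes the proof. ■

## 4 Worst-case examples

We now show that none of the preceding guarantees can be improved. The examples have two sizes $x_1<x_2$, with demands $1$ and $t$, such that $x_1+tx_2$ is slightly larger than 1. The sizes are rational, so the data can be made integer.

Put $y_1:=1-tx_2<x_1$ and $y_2:=(1-x_1)/t<x_2$. Every DFF $g$ satisfies $g(y_1)+tg(x_2)\le1$ and $g(x_1)+tg(y_2)\le1$. Hence
$$z[g]\le1+\min\big\{g(x_1)-g(y_1),\ t\big(g(x_2)-g(y_2)\big)\big\}.\tag{8}$$

Define the *order* of a function as $k$ for $f_{FS,1}(\cdot;k)$, as $k-1$ for $f_{VB,2}(\cdot;k)$, and as $\lfloor C\rfloor$ for the other two families. The definitions show that $|g(x)-x|\le1/n$ for a function $g$ of order $n$. Consequently,
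$$z[g]\le z_M+\frac{t+1}N\quad\text{if the order of }g\text{ exceeds }N.\tag{9}$$

Let $Q_N$ be the set of fractions with denominator at most $N+1$, where $N\ge1$. A function of order at most $N$ from FS or VB is constant on every interval that avoids $Q_N$.

**Proposition 3.** *For every integer $t\ge1$ and every $\delta>0$, there is a $t$-bounded instance with two item lengths such that*
$$z_{BJ}\ge\frac{t+2}{t+1}-\delta\qquad\text{and}\qquad z_{FS},\,z_{VB}\le1+\delta .$$
*If $t\ge2$, then also $z_{CCM}\le1+\delta$.*

**Proof.** Fix an integer $N>2(t+1)/\delta$. For a sufficiently small rational $\varepsilon>0$, take
$$x_1:=\frac1{t+1}-\varepsilon^2,\qquad x_2:=\frac1{t+1}+\varepsilon .$$
By (2) with $k=t$ and $s=1/\varepsilon$, we have $z_{BJ}\ge\frac1{t+1}-\varepsilon+1$. Since $z_M\le1+t\varepsilon$, (9) settles all functions of order above $N$.

The interval $[y_1,x_1]$ lies strictly to the left of $\frac1{t+1}$ and shrinks to this point as $\varepsilon\to0$. So it avoids $Q_N$ for small $\varepsilon$. By (8), $z[g]\le1$ for the remaining functions of FS and VB.

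Let $t\ge2$, so that $x_2<\frac12$, and let $g=f_{CCM,1}(\cdot;C)$ with $C<N+1$. By (8), $z[g]>1$ requires a multiple of $1/C$ in each of the intervals $(y_1,x_1]$ and $(y_2,x_2]$. These intervals are disjoint, because $x_1<\frac1{t+1}<y_2$. Thus $\frac1{N+1}<\frac1C\le x_2-y_1=(t+1)\varepsilon$, which fails for small $\varepsilon$. ■

**Proposition 4.** *For every integer $t\ge1$ and every $\delta>0$, there is a $t$-bounded instance with two item lengths such that*
$$z_C\ge1+\frac1{2t}\qquad\text{and}\qquad z_{FS},\,z_{VB},\,z_{BJ}\le1+\delta .$$
*If $t\ge2$, then also $z_{CCM}\le1+\delta$. If $t=1$, then $z_{CCM}\ge\frac32$.*

**Proof.** Fix an integer $N>2(t+1)/\delta$ and a rational number $y_1\in(\frac1{2t+1},\frac1{t+1})\setminus Q_N$. For a sufficiently small rational $\varepsilon>0$, take
$$x_1:=y_1+\varepsilon,\qquad x_2:=(1-y_1)/t .$$
Then $x_1<\frac1{t+1}<x_2<2x_1$ and $z_M=1+\varepsilon$.

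Consider nonnegative integers $a_1,a_2$ with $a_1+2a_2\ge2t+1$. If $a_2>t$, then $a_2x_2>1$. Otherwise
$$a_1x_1+a_2x_2\ge x_1+2(t-a_2)x_1+a_2x_2\ge x_1+tx_2>1 .$$
Thus every pattern satisfies $a_1+2a_2\le2t$. The vector $(\frac1{2t},\frac1t)$ is therefore dual feasible, and $z_C\ge1+\frac1{2t}$.

Functions of order above $N$ are again settled by (9). There is a $\Delta>0$ such that $[y_1,x_1]$ has distance at least $\Delta$ from $Q_N$ for all small $\varepsilon$. By (8), this settles FS and VB.

Let $g=f_{BJ,1}(\cdot;C)$ have order $k\le N$. This continuous function rises linearly by $1/k$ on each of the intervals
$$\Big[\frac{j-1+\operatorname{frac}(C)}C,\ \frac jC\Big],\qquad j=1,\dots,k,$$
and has slope zero elsewhere. The $j$-th interval contains $\frac j{k+1}\in Q_N$. If it meets $[y_1,x_1]$, then its length is at least $\Delta$, so the slope on it is at most $1/\Delta$. By (8), $z[g]\le1+\varepsilon/\Delta$, uniformly in $C$.

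Let $t\ge2$, so that $x_2<\frac12$, and let $g=f_{CCM,1}(\cdot;C)$ with $C<N+1$. If $z[g]>1$, then (8) yields positive integers $i,j\le N$ with $i/C\in(y_1,x_1]$ and $j/C\in(y_2,x_2]$. Hence
$$\frac{y_1}{x_2}<\frac ij<\frac{x_1}{y_2}=\frac{y_1+\varepsilon}{x_2-\varepsilon/t}.$$
The left end does not depend on $\varepsilon$, and the right end tends to it as $\varepsilon\to0$. For small $\varepsilon$, none of the finitely many fractions $i/j$ lies strictly between them.

Finally, for $t=1$ the function $f_{CCM,1}(\cdot;1/x_1)$ has the values $\frac12$ at $x_1$ and $1$ at $x_2=1-y_1$. ■

**Theorem 3.** *Let $t$ be a positive integer and $\emptyset\ne\mathcal F\subseteq\{FS,VB,CCM,BJ\}$. Put $\tau:=\max\{t,2\}$ if $CCM\in\mathcal F$, and $\tau:=t$ otherwise. Then*
$$R_t(\mathcal F)=\begin{cases}\dfrac{2\tau}{2\tau+1},&\text{if }BJ\in\mathcal F,\\[2mm]\dfrac{\tau+1}{\tau+2},&\text{otherwise.}\end{cases}$$

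**Proof.** If $\tau=t$, the inequality "$\ge$" follows from Theorem 1, Proposition 1 and $z_{CCM}\ge z_{VB}$. If $t=1$ and $\tau=2$, it follows from Theorem 2 and Proposition 2. Every $\tau$-bounded instance is $t$-bounded, so Propositions 3 and 4 with $\tau$ in place of $t$ give "$\le$". ■

The integer optimum $z_D$ satisfies $z_C\le z_D\le z_C+\mathcal O(\log^2z_D)$ for large $z_D$ [11]. Multiplying all demands by a common factor changes none of the ratios above. Hence Table 1 also gives the asymptotic worst-case ratios with respect to $z_D$.

The examples also measure the dominance relations of [14].

**Corollary 1.** *Over all instances,*
$$\sup\frac{z_{BJ}}{z_{FS}}=\sup\frac{z_{CCM}}{z_{VB}}=\sup\frac{z_{CCM}}{z_{BJ}}=\frac32,\qquad\sup\frac{z_{BJ}}{z_{CCM}}=\frac43 .$$
*Over the $t$-bounded instances, $\sup z_{BJ}/z_{FS}=\frac{t+2}{t+1}$.*

**Proof.** Each numerator is at most $z_C$, so Propositions 1 and 2 and Theorem 1 give the upper estimates. The ratios with numerator $z_{CCM}$ approach $\frac32$ by Proposition 4 with $t=1$. The others follow from Proposition 3, with $t=2$ for $z_{BJ}/z_{CCM}$. ■

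The MDFFs constructed from convex functions in [14, Theorem 1] do not overcome the limit $\frac45$, even if they are applied before a function of the four families.

**Corollary 2.** *For every integer $t\ge2$ and every $\delta>0$, there is a $t$-bounded instance on which*
$$z[g\circ h]\le\Big(\frac{2t}{2t+1}+\delta\Big)z_C$$
*for every $g$ in the four families and every MDFF $h$ that is convex on $[0,\frac12]$. Either function may be the identity.*

**Proof.** Convexity, $h(0)=0$ and $h(\frac12)=\frac12$ imply $h(x)\le x$ on $[0,\frac12]$. Hence $z[g\circ h]\le z[g]$ on the instance of Proposition 4. ■

## 5 Computational effort

The proofs above choose their parameters from an optimal dual solution. This solution is not needed to reach the guarantees.

**Proposition 5.** *For a $t$-bounded instance, a function $g$ in BJ with $z[g]\ge\frac{2t}{2t+1}z_C$ can be found with $\mathcal O(m\log m+tm)$ arithmetic operations. For any instance, a function $g$ in BJ or CCM with $z[g]\ge\frac45z_C$ can be found with $\mathcal O(m\log m)$ arithmetic operations.*

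**Proof.** The proof of Theorem 1 uses only the identity and the functions $\psi(\cdot;k,s)$ with $t\le k<2t$ and $s\ge1$. By (2), it is enough to maximize $\sum_ib_i\psi(x_i;k,s)$ and to compare the result with $z_M$.

For fixed $k$, each summand is affine in $s$ up to at most one breakpoint and constant afterwards. The breakpoint is $1/(1-(k+1)x_i)$ if $x_i<\frac1{k+1}$, and $1/\big(k((k+1)x_i-1)\big)$ if $x_i>\frac1{k+1}$. Once the sizes are sorted, these numbers form two sorted lists. Merging and scanning them gives the maximum with $\mathcal O(m)$ operations for each $k$.

The proof of Theorem 2 uses only the following functions:

- the identity;
- $f_{VB,2}(\cdot;k)$ with $4\le k\le8$, replaced by functions of CCM according to (1);
- $f_{BJ,1}(\cdot;C)$ with $2\le C<3$;
- $f_{CCM,1}(\cdot;C)$ with $2\le C<4$.

By symmetry and the equality case of (2), the bound from the third group is piecewise linear in $s$, with at most $m$ breakpoints, and constant for large $s$. The bound from the fourth group is piecewise constant in $C$, and changes only at $3$, $1/x_i$ and $1/(1-x_i)$. Both are maximized by sorting and scanning. ■

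## 6 Conclusion

We determined the worst-case ratio of every selection of the four families compared in [14], for integer instances with sizes at most $1/t$ and every positive integer $t$. The two undominated families play different roles. With $f_{CCM,1}$, items longer than half the stock length cause no further loss in the worst case. With $f_{BJ,1}$, the factor $1+\frac1{t+1}$ of the staircase families drops to $1+\frac1{2t}$ for $t\ge2$.

Together the two families guarantee $\frac45$ of the continuous relaxation on all instances, with $\mathcal O(m\log m)$ arithmetic operations. Neither a search over all their parameters nor the addition of the MDFFs that are convex on $[0,\frac12]$ improves this constant.
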